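# Lempel-Ziv entropy estimators on stationary data: fluctuation bounds and a tower law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The match-length entropy estimator of Gao, Kontoyiannis and Bienenstock converges on every finite-valued stationary ergodic process. We study what stationarity alone implies about the way it converges, and find that this is governed by the step from a window of length $n$ to one of length $2^n$. The main results are: 1) On binary Markov chains of high order, the estimate can follow any prescribed sequence of values on well-separated ranges of windows, provided these values do not rise across an exponential change of window. Up to polynomial changes of scale, this proviso is necessary. Hence, unlike the ergodic and Shannon-McMillan-Breiman theorems, the limit theorems for match lengths, recurrence times and Lempel-Ziv complexity admit no upcrossing inequality. 2) If at most $M$ windows are used in each interval $[n,2^n]$ and the number of matches is nondecreasing, the expected number of fluctuations larger than $\epsilon$ is $O(M/\epsilon^2)$ for every stationary process. Neither the linear dependence on $M$ nor the exponent 2 can be improved. 3) For binary data and non-integer $1/\epsilon$, the worst-case wait, from a large initial window, for a range $[n,n^{\log n}]$ with expected oscillation at most $\epsilon$ is a tower of exponentials of height exactly $\lfloor1/\epsilon\rfloor$. Finally, we show that an estimator based on optimal parsing is universal and has the best possible fluctuation bound, $O(1/\epsilon^2)$, without any spacing of the windows.

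## 1 Introduction

The entropy rate is a standard measure of the information carried by a spike train. Since little is known in advance about the memory of a neuron, one would like to estimate it assuming only stationarity and ergodicity. Estimators derived from the Lempel-Ziv algorithm are attractive for this reason, and they have been applied to neural recordings in, e.g., [1][5].

Their basis is the theorem of Wyner and Ziv [21] and Ornstein and Weiss [15]: the longest match into a window of $n$ past symbols has length about $(\log n)/H$, where $H$ is the entropy rate. Averages of match lengths were shown in [12] to be consistent under a Doeblin condition. Gao, Kontoyiannis and Bienenstock [5][6] removed that condition by averaging reciprocals, and identified slow convergence as the chief weakness of the method. Their guidelines for the bias rely on further assumptions about the source. This leaves open what happens as the window grows under the minimal assumptions for which the estimator was designed.

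A uniform bound on the error is impossible, as it is for the redundancy of codes [16]. For ergodic averages, which have the same difficulty, there is a well-developed substitute: one bounds the *number* of significant changes of the estimate. Bishop [3] bounded the expected number of upcrossings of an interval, and the averages of a bounded stationary process make $O(1/\epsilon^2)$ fluctuations of size $\epsilon$ in expectation [8][9]. Upcrossing inequalities for subadditive processes were given by Krawczak [13] and Hochman [7]. In the work closest to ours, Hochman [7] also proved such inequalities for the Shannon-McMillan-Breiman theorem and for the Kolmogorov complexity of a stationary sample. A weaker substitute, known as metastability [2][17], bounds the wait for a long range on which the estimate is nearly constant. We know of no earlier results of either kind for match lengths.

Here we show that match lengths behave differently from all these examples. They satisfy no upcrossing inequality. The classical $1/\epsilon^2$ bound returns when each window is exponentially longer than the previous one, and the optimal metastability bound is of tower type. The reason is that a repetition at distance $n$ affects matches of length about $\log n$ at once, but it may affect the block entropies only at length $n$. Matches of that length typically require a window exponential in $n$. Until then, the estimator can lose sight of a regularity it has already found.

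Section 2 states the results. Section 3 proves the bounds that hold for all stationary data, and Section 4 gives the matching constructions.

## 2 The Methods and Main Results

### 2.1 The Lempel-Ziv Estimators

Let $\{X_t\}$ be a two-sided stationary process with values in a finite set $A$, $|A|\ge2$, and with entropy rate $H$. Write $X_t^u=(X_t,\ldots,X_u)$. Logarithms are to base 2. As in [6], the match length at position $t$ with window $n\ge2$ is

$$L_t^n=1+\max\{0\le \ell\le n:\ X_t^{t+\ell-1}=X_{t-s}^{t-s+\ell-1}\text{ for some }1\le s\le n\},$$

and the two estimators based on $k$ matches are

$$\hat H_{n,k}=\Big[\frac1k\sum_{t=1}^k\frac{L_t^n}{\log n}\Big]^{-1},\qquad \tilde H_{n,k}=\frac1k\sum_{t=1}^k\frac{\log n}{L_t^n}.$$

For ergodic processes, $\tilde H_{n,k}\to H$ with probability one as $n\to\infty$, if $k$ is bounded or increases to infinity [6, Theorem 2.1].

We also consider two related statistics. The recurrence time is $R_m=\min\{s\ge1:X_1^m=X_{1-s}^{m-s}\}$. The Lempel-Ziv complexity $z_n$ [14] is the number of phrases obtained when $X_1^n$ is parsed from left to right, each phrase being the shortest string that does not also start at an earlier position. The last phrase may be incomplete.

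Our first result describes the curves that the estimates can trace.

**Theorem 1** *For each $0<\epsilon<1$ there is an integer $D\ge2$ with the following property. Let $D\le n_0<n_1<\cdots<n_J$ be integers with $n_j\ge n_{j-1}^D$, let $I_j=[n_{j-1}^D,n_j]$, and let $a_1,\ldots,a_J\in[0,1]$.*

*(i) Suppose that*

$$a_j\le a_i\quad\text{whenever } i<j\text{ and }\log n_j>n_{i-1}.\tag{1}$$

*Then there is a stationary binary Markov chain of finite order, with all transition probabilities positive, such that with probability at least $1-\epsilon$,*

$$|\hat H_{n,k}-a_j|\le\epsilon\ \text{ and }\ |\tilde H_{n,k}-a_j|\le\epsilon\quad\text{for all } j,\ n\in I_j,\ k\ge1.\tag{2}$$

*With the same probability, (2) holds together with $|z_n(\log n)/n-a_j|\le\epsilon$ whenever $[\sqrt n,n]\subset I_j$. Moreover, $|E\tilde H_{n,k}-a_j|\le\epsilon$ for all $n\in I_j$ and all $k$.*

*(ii) Conversely, if (2) holds with probability at least $1-\epsilon$ for some stationary binary process, then $a_j\le a_i+10\epsilon$ whenever $\log n_j\ge n_{i-1}^{2D}$.*

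A sequence $(y_i)$ has $u$ *upcrossings* of $[\alpha,\beta]$ if there are $s_1<t_1<\cdots<s_u<t_u$ with $y_{s_i}<\alpha$ and $y_{t_i}>\beta$. An upcrossing inequality bounds the probability of this event, uniformly over stationary processes, by a quantity that tends to zero with $u$.

**Corollary** *Let $0<\alpha<\beta<1$, $u\ge1$ and $\delta>0$. There is a binary Markov chain as above for which, with probability at least $1-\delta$, each of the sequences*

$$\hat H_{n,k_n},\qquad \tilde H_{n,k_n},\qquad \frac{z_n\log n}{n},\qquad \frac{\log R_m}{m}$$

*has $u$ upcrossings of $[\alpha,\beta]$, for every choice of $(k_n)$. So none of them satisfies an upcrossing inequality.*

These chains satisfy the Doeblin condition of [5][12]. Their order is comparable to the largest window, so there is no conflict with asymptotic results for a fixed chain.

For fixed $k$, the ratio $\tilde H_{n,k}/\log n$ is nonincreasing in $n$. Each upcrossing therefore multiplies $\log n$ by at least $\beta/\alpha$, which explains the polynomial gaps between the $I_j$. It also shows that there are $O(\log\log n)$ upcrossings up to window $n$. Theorem 1, with $n_0=\lceil\log n\rceil$, shows that this trivial bound has the correct order.

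### 2.2 Bias and Fluctuations

Let $N_\epsilon(y_i)$ be the supremum of all $u$ for which there are $s_1<t_1\le s_2<t_2\le\cdots\le s_u<t_u$ with $|y_{t_i}-y_{s_i}|>\epsilon$ for each $i$. Throughout, $C$ denotes a constant that depends only on $|A|$ and may change from line to line.

**Theorem 2** *Let $2\le n_1<n_2<\cdots$ and $k_1\le k_2\le\cdots$ be infinite sequences, and let*

$$M=\sup_n\#\{j:n\le n_j\le2^n\}.$$

*(i) For every stationary process and every $0<\epsilon\le1$,*

$$EN_\epsilon(\tilde H_{n_j,k_j})\le CM/\epsilon^2.$$

*(ii) If $n_{j+1}\ge n_j^2$ for all $j$ and $\epsilon\le1/6$, then the supremum of the left-hand side over binary stationary ergodic processes is at least $c(M+1/\epsilon^2)$, where $c>0$ is an absolute constant.*

Thus, for windows spaced as in (ii), a distribution-free bound exists if and only if $M<\infty$.

Next we ask how long one may have to wait for the estimate to level off. Call a window $n$ *$\epsilon$-stable* if, for every $k$,

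$$E\Big[\max_{n\le n'\le n^{\log n}}\tilde H_{n',k}-\min_{n\le n'\le n^{\log n}}\tilde H_{n',k}\Big]\le\epsilon.$$

By stationarity and the triangle inequality, it suffices to check $k=1$. Let $W_\epsilon(n_0)$ be the least $W$ such that every stationary binary process has an $\epsilon$-stable window in $[n_0,W]$. Put $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{p+1}(x)=2^{\mathrm{tow}_p(x)}$.

**Theorem 3** *Let $0<\epsilon<1$, with $1/\epsilon$ not an integer, and let $p=\lfloor1/\epsilon\rfloor$. There is a $\theta=\theta(\epsilon)$ such that, for all large $n_0$,*

$$\mathrm{tow}_p\big(\sqrt{n_0}\big)\le W_\epsilon(n_0)\le\mathrm{tow}_p\big(2^{(\log n_0)^\theta}\big).$$

In the example giving the lower bound, it is the *bias* that oscillates by more than $\epsilon$. Taking more matches therefore does not help.

### 2.3 A Modified Estimator

The estimators above charge $\log n$ bits for every match, however recent it is. The difficulty disappears if recent matches are cheaper and the parsing is optimized. Let $\kappa=\log|A|$. We give a phrase $X_{t+1}^{t+\ell}$ a *literal price* $\kappa\ell$ and a *pointer price* $\log s+2\log\log(2s)+1$. Here $s\le n$ is the least positive offset with $X_{t+1}^{t+\ell}=X_{t+1-s}^{t+\ell-s}$, and the pointer price is infinite if there is none. The phrase is charged the smaller price plus $2\log\ell+4$.

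Let $\Psi^n(t,u)$ be the least total charge over all parsings of $X_{t+1}^u$, and define

$$\check H_{n,k}=\Psi^n(0,k)/k.$$

This is a shortest-path computation. The coding ideas are not new: repetition-time codes appear in [19], bit-optimal parsing in [4], and consistent estimation by optimizing over windows in [20]. Our interest is in the fluctuation bound.

**Theorem 4** *Let $\{X_t\}$ be stationary and $0<\epsilon\le1$.*

*(i) $\check H_{n,k}$ is nonincreasing in $n$, and $E\check H_{n,k}\ge H$. If the process is ergodic, then $\check H_{n,k}\to H$ with probability one as $n,k\to\infty$.*

*(ii) For all nondecreasing sequences $(n_j)$ and $(k_j)$, we have $EN_\epsilon(\check H_{n_j,k_j})\le C/\epsilon^2$.*

*(iii) The same bound holds for the Shannon-McMillan-Breiman sequence $-\frac1m\log P(X_1^m)$.*

*(iv) Let $\epsilon\le1/6$, and let $(Y_j)$ be any estimators, each depending on finitely many symbols, that converge in probability to $H$ for every binary stationary ergodic process. Then the supremum of $EN_\epsilon(Y_j)$ over these processes is at least $c/\epsilon^2$, where $c>0$ is an absolute constant.*

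## 3 Entropy Estimates of Arbitrary Stationary Data

Let $T$ be the shift, and write $\langle g\rangle_k=\frac1k\sum_{t=0}^{k-1}g\circ T^t$. Put $\nu=\log n$, $L^n=L_1^n$ and $f_n=\nu/L^n$, so that $\tilde H_{n,k}=\langle f_n\rangle_k$. The sequences $h_a=H(X_1|X_{-a+1}^0)$ and $\bar h_m=H(X_1^m)/m$ are nonincreasing, and by the chain rule,

$$\bar h_m\le h_a+a\kappa/m.\tag{3}$$

We use three elementary facts about fluctuations. First, $N_{\epsilon+\delta}(y_i+y_i')\le N_\epsilon(y_i)+N_\delta(y_i')$. Second, $\epsilon N_\epsilon$ is at most the total variation of the sequence. Third, deleting one term lowers $N_\epsilon$ by at most 2.

### 3.1 Subadditive Costs

We need a fluctuation bound for subadditive processes that is explicit in $\epsilon$ and allows the process to change along the sequence. The first lemma adapts Bishop's argument [3] (see also [18]) to a varying integrand.

**Lemma 1** *Let $\varphi_1,\varphi_2,\ldots$ be integrable, let $S_m=\sum_{t=1}^m\varphi_t\circ T^{t-1}$, and let $U$ be the number of upcrossings of $[\alpha,\beta]$ by $S_m/m$. Then*

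$$(\beta-\alpha)EU\le E(\varphi_1-\alpha)^++\sum_{t\ge2}E|\varphi_t-\varphi_{t-1}|.$$

*Proof.* It suffices to count upcrossings $s_1<t_1<\cdots<s_U<t_U$ up to a finite time $m$. Let $\lambda$ be the maximum of

$$\sum_{i=1}^q\big[(S_{v_i}-\beta v_i)-(S_{u_i}-\alpha u_i)\big]$$

over $q\ge0$ and $0\le u_1<v_1\le u_2<\cdots<v_q\le m$.

Every maximizer has $q\ge U$. Suppose not, and set $v_0=0$ and $u_{q+1}=m$. If $s_i\ge v_{i-1}$, then $t_i>u_i$, since otherwise inserting the pair $(s_i,t_i)$ would increase the sum. For $i\le q$ it then follows that $s_{i+1}\ge v_i$, since otherwise replacing $(u_i,v_i)$ by $(u_i,t_i),(s_{i+1},v_i)$ would increase the sum. Induction gives $t_{q+1}>m$, a contradiction.

Now lower every positive index of a maximizer by one, drop the first pair if it becomes $(0,0)$, and evaluate the sum on the shifted realization. Each pair gains $\beta-\alpha$. The terms $\varphi_t$ with $u_i<t\le v_i$ and $t\ge2$ are replaced by $\varphi_{t-1}$, and if $u_1=0$ there is a further loss of $\varphi_1-\alpha$. Hence

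$$\lambda\circ T\ge\lambda+(\beta-\alpha)U-(\varphi_1-\alpha)^+-\sum_{t\ge2}|\varphi_t-\varphi_{t-1}|\circ T^{t-1}.$$

Taking expectations completes the proof. □

From now on $B=\kappa+4$ and $0<\epsilon\le1$.

**Lemma 2** *Let $g_0,g_1,\ldots$ take values in $[0,B]$ and satisfy $g_{r+1}\le\frac12(g_r+g_r\circ T^{2^r})$. If $(k_i)$ and $(r_i)$ are nondecreasing and $B2^{r_i}\le\epsilon k_i/8$, then $EN_\epsilon(\langle g_{r_i}\rangle_{k_i})\le C/\epsilon^2$.*

*Proof.* Let $d_r=\frac12(g_r+g_r\circ T^{2^r})-g_{r+1}\ge0$, so that $\sum_rEd_r\le B$. Put $\psi_r=g_0-\sum_{l<r}d_l$. Then $g_r-\psi_r=\frac12\sum_{l<r}(g_l\circ T^{2^l}-g_l)$, and so

$$|\langle g_{r_i}\rangle_{k_i}-\langle\psi_{r_i}\rangle_{k_i}|\le B2^{r_i}/k_i\le\epsilon/8.\tag{4}$$

Let $w_l$ be the value of $k_i$ at the first $i$ with $r_i>l$, or infinity if there is none. Define $S_m$ as in Lemma 1 from $\varphi_t=g_0-\sum_{l:w_l<t}d_l$. Then

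$$\frac{S_{k_i}}{k_i}-\langle\psi_{r_i}\rangle_{k_i}=\sum_{l<r_i}\frac{w_l}{k_i}\langle d_l\rangle_{w_l}.\tag{5}$$

As $i$ grows, the $l$th term is first zero, then equals $\langle d_l\rangle_{w_l}$, and then decreases. So the right-hand side has expected total variation at most $2B$.

Since $\varphi_t\le B$, (4) and (5) show that $S_{k_i}/k_i\in[-1,B]$. Each fluctuation of this sequence larger than $\epsilon/2$ crosses one of $C/\epsilon$ fixed intervals of length $\epsilon/4$. By Lemma 1, each interval is crossed at most $C/\epsilon$ times in expectation. Thus $EN_{\epsilon/2}(S_{k_i}/k_i)\le C/\epsilon^2$, and (4) and (5) give the result. □

A *cost* is a family of random variables $\Phi(t,u)$, indexed by integer intervals $(t,u]$, that is nondecreasing under inclusion of intervals and satisfies

$$\Phi(t+1,u+1)=\Phi(t,u)\circ T,\quad 0\le\Phi(t,u)\le B(u-t),\quad \Phi(t,v)\le\Phi(t,u)+\Phi(u,v)$$

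for $t\le u\le v$. Moving an endpoint by one changes a cost by at most $B$. We write $\Phi_m=\Phi(0,m)$.

**Lemma 3** *If $\Phi^1\ge\Phi^2\ge\cdots$ are costs and $(k_i)$ is nondecreasing, then $EN_\epsilon(\Phi^i_{k_i}/k_i)\le C/\epsilon^2$.*

*Proof.* By truncating the sequences and then extending them, we may assume that $k_i\to\infty$. Let $a$ be the least integer with $B2^{-a}\le\epsilon/32$. For each of the $C/\epsilon$ values $k<2^a$, the terms with $k_i=k$ are monotone and bounded by $B$. Together they account for at most $C/\epsilon^2$ fluctuations, and we discard them.

Let $i(r)$ be the first $i$ with $k_i\ge2^{r+a}$, and put $g_r=2^{-r}\Phi^{i(r)}_{2^r}$. These functions satisfy the hypothesis of Lemma 2. For $i(r)\le i<i(r+1)$, set $r_i=r$, $b=2^r$, $\ell=\lfloor k_i/b\rfloor$, and

$$V_i=\frac1b\sum_{s=0}^{b-1}\Big[\sum_{q=0}^{\ell-1}\Phi^{i(r)}(s+qb,\,s+qb+b)-\Phi^i(s,\,s+\ell b)\Big].$$

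The double sum contributes $\sum_{t=0}^{\ell b-1}g_r\circ T^t$. Accounting for the endpoints gives

$$\big|k_i\langle g_r\rangle_{k_i}-V_i-\Phi^i_{k_i}\big|\le3Bb\le\epsilon k_i/8.\tag{6}$$

By subadditivity and the ordering of the costs, $V_i$ is nonnegative and nondecreasing on $i(r)\le i<i(r+1)$. It is at most the variable $\bar V_r$ obtained by taking $\ell=2^{a+1}$ and replacing $\Phi^i$ by $\Phi^{i(r+a+1)}$, and

$$E\bar V_r=2^{r+a+1}(Eg_r-Eg_{r+a+1}).$$

The total variation of the whole sequence $V_i/k_i$ is at most $4\sum_r2^{-r-a}\bar V_r$, whose expectation is at most $8(a+1)B\le C/\epsilon$. Hence $EN_{\epsilon/4}(V_i/k_i)\le C/\epsilon^2$. Lemma 2, applied with $\epsilon/2$, and (6) finish the proof. □

### 3.2 Match Lengths and Code Lengths

Besides the two prices of Section 2.3, give a phrase $y$ the *ideal price* $-\log P(y)$. Define $K(t,u)$ in the same way as $\Psi^n(t,u)$, but using the literal and ideal prices. Define $\Lambda^n(t,u)$ using all three prices.

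No price increases when a phrase is shortened at either end, so $K$, $\Psi^n$ and $\Lambda^n$ are costs. Also, $\Lambda^n\le\min\{K,\Psi^n\}$, and $\Psi^n$ and $\Lambda^n$ are nonincreasing in $n$. The next lemma places $f_n$ between two of these costs. It is a version of the comparison of recurrence times with conditional and unconditional probabilities in [11].

**Lemma 4** *(i) For every value of $X_{-n+1}^0$, the sum of $2^{-\Lambda^n_m}$ over all values of $X_1^m$ is at most 1. The same holds for $K_m$, and*

$$mh_{n+m}\le E\Lambda_m^n\le EK_m\le m\bar h_m+2\log m+4.\tag{7}$$

*(ii) For $m\le n$, we have $P(L^n\le m,\ K_m\le x)\le2^x/n$. If $L^n>m$, then $\Lambda^n_m\le\nu+2\log(\nu+1)+2\log m+5$.*

*(iii) For $n\ge C$ there is an event $G_n$, with $P(G_n^c)\le\nu^{-3}$, on which the following holds. For every $n'\ge n$, writing $\nu'=\log n'$, there is an $m\in[\nu'/(2B),\nu'^2]$ with*

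$$\Lambda^{n'}_m/m-\nu'^{-1/2}\le f_{n'}\le K_m/m+\nu'^{-1/2}.$$

*Proof.* (i) Given the past, an offset and a length determine the next phrase, even if the match overlaps it. Since $\sum_s[2s\log^2(2s)]^{-1}<1$, each of the three prices satisfies Kraft's inequality on phrases of a given length. So the sum of $2^{-\text{charge}}$ over all possible next phrases is at most $\sum_\ell3/(16\ell^2)<1/2$. Summing over parsings with $1,2,\ldots$ phrases gives a total of at most 1. This also gives the claim for $K_m\ge\Lambda_m^n$, and it implies $E\Lambda^n_m\ge H(X_1^m|X_{-n+1}^0)\ge mh_{n+m}$. The last bound in (7) comes from parsing into one phrase.

(ii) For $y\in A^m$, the events $\{X_t^{t+m-1}=y,\ L_t^n\le m\}$, $1\le t\le n$, are disjoint. Each therefore has probability at most $1/n$. By (i), at most $2^x$ strings have $K_m\le x$. For the second claim, use a single pointer.

(iii) Let $G_n$ be the event that there are no integers $i\ge\lfloor\nu\rfloor$ and $m\le(i+1)^2$ with $L^{2^i}\le m$ and $K_m\le i+1-i^{1/4}$. The probability bound follows from (ii).

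Take $m=\min\{L^{n'},\lfloor\nu'^2\rfloor\}$. By (ii), $\Lambda_m^{n'}\le\Lambda_{m-1}^{n'}+B\le\nu'+\nu'^{1/4}$. If $m<L^{n'}$, then $f_{n'}$ and $\Lambda_m^{n'}/m$ are both at most $3/\nu'$, and the claim holds. If $m=L^{n'}$, take $i=\lfloor\nu'\rfloor$ and note that $L^{2^i}\le m$. On $G_n$ this gives $Bm\ge K_m\ge\nu'-\nu'^{1/4}$. So $m\ge\nu'/(2B)$, and dividing by $m$ gives both inequalities. □

### 3.3 Proofs of the Upper Bounds

*Proof of Theorem 4 (i)–(iii).* Monotonicity is clear, and $E\Psi^n_k\ge kH$ by (7). Let $\Psi^\infty=\lim_n\Psi^n$, which is again a cost. Kac's lemma gives $E[R_m|X_1^m]\le1/P(X_1^m)$. Using one pointer and Jensen's inequality,

$$mH\le E\Psi^\infty_m\le m\bar h_m+O(\log m).$$

In the ergodic case, Kingman's theorem [10] says that $\Phi_k/k\to\inf_mE\Phi_m/m$ almost surely for every cost $\Phi$. This limit is $H$ for $\Psi^\infty$, and for $\Psi^{n_0}$ it decreases to $H$ as $n_0\to\infty$. Since $\Psi^\infty\le\Psi^n\le\Psi^{n_0}$ for $n\ge n_0$, part (i) follows.

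Part (ii) is Lemma 3. For (iii), Lemma 3 applies to $K_m/m$. We always have $K_m\le-\log P(X_1^m)+2\log m+4$, and Kraft's inequality gives $P(K_m\le-\log P(X_1^m)-x)\le2^{-x}$. So the expected number of $m$ with $|K_m+\log P(X_1^m)|>\epsilon m/4$ is at most $C/\epsilon^2$. □

*Proof of Theorem 1 (ii).* Here $B=5$. Put $n=n_{i-1}^D$ and $\nu'=\log n_j\ge n^2$, and use (2) with $k=1$. The $o(1)$ terms below vanish uniformly as $D\to\infty$.

For $m=\lfloor\nu/(a_i+2\epsilon)\rfloor$, we have $L^n>m$ with probability at least $1-\epsilon$. Lemma 4 gives

$$h_{2n}\le E\Lambda^n_m/m\le a_i+7\epsilon+o(1).$$

We may assume $a_j>2\epsilon$. For $m'=\lceil\nu'/(a_j-\epsilon)\rceil$, we have $L^{n_j}\le m'$ with probability at least $1-\epsilon$. By Lemma 4 (ii), $K_{m'}>\nu'-\sqrt{\nu'}$ with probability at least $1-\epsilon-o(1)$. So (7) gives $\bar h_{m'}\ge a_j-2\epsilon-o(1)$. Finally, $m'\ge n^2$, so $\bar h_{m'}\le h_{2n}+o(1)$ by (3). □

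*Proof of Theorem 2 (i).* Assume $M<\infty$. Discard the windows with $\nu\le C_0/\epsilon^2$, where $C_0$ is large and depends only on $|A|$. There are at most $CM/\epsilon$ of them. For each remaining window $n$, let $r=\lfloor\log\nu\rfloor$, and put

$$g_l=2^{-l}K_{2^l},\qquad F_n=|f_n-g_r|+|g_r-g_{3r}|,\qquad \Delta_n=\bar h_{\lceil\sqrt\nu\rceil}-h_{2n}+\nu^{-1/2}.$$

Let $O_n$ be the oscillation (maximum minus minimum) of $K_m/m$ over $\sqrt\nu\le m\le\nu^4$.

*Step 1: one window.* We claim that for $\epsilon/100\le\delta\le B$,

$$P(F_n>5\delta,\ G_n)\le P(O_n>\delta)+B\Delta_n/\delta^2.\tag{8}$$

Suppose that $G_n$ occurs and $O_n\le\delta$. Then $|g_r-g_{3r}|\le\delta$ and $f_n\le g_r+2\delta$. So $F_n>5\delta$ forces $f_n<g_r-4\delta$.

In that case choose the integer $q$ with $(q-1)\delta\le f_n<q\delta$, and note that $1\le q\le B/\delta$. The length $m=\lfloor\nu/(q\delta)\rfloor$ lies in $[\nu/(2B),\nu^2]$ and is smaller than $L^n$. By Lemma 4 (ii),

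$$\Lambda^n_m/m\le q\delta+\nu^{-1/2}\le f_n+2\delta,\qquad\text{whereas}\qquad K_m/m\ge g_r-\delta>f_n+3\delta.$$

For each fixed $q$, the variable $(K_m-\Lambda_m^n)/m$ is nonnegative, and its mean is at most $\Delta_n$ by (7). Markov's inequality and a union bound over $q$ give (8).

*Step 2: summing over windows.* The definition of $M$ gives $n_{j+M}>2^{n_j}$. Split the windows into $2M$ subsequences according to $j$ modulo $2M$. Successive terms $n<n'$ of one subsequence satisfy $\sqrt{\log n'}\ge2^{n/2}\ge n^2$.

Along such a subsequence, the ranges defining the $O_n$ are disjoint, so Lemma 3 gives $\sum_nP(O_n>\delta)\le C/\delta^2$. Also, (3) gives $\bar h_{\lceil\sqrt{\log n'}\rceil}\le h_{2n}+2\kappa/n$, so $\sum_n\Delta_n\le C$ by telescoping.

We have $F_n\le3B$ on $G_n$, and $E[F_n;G_n^c]\le(\nu+2B)\nu^{-3}$. Integrating (8) over $\delta$ therefore gives

$$\sum_jE(F_{n_j}-\epsilon/20)^+\le CM/\epsilon.\tag{9}$$

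*Step 3: averaging.* For $(n,k)=(n_j,k_j)$, let $k'=\max\{k,\lceil\nu^2\rceil\}$. Then

$$|\tilde H_{n,k}-\langle g_r\rangle_{k'}|\le\langle F_n\rangle_k+\langle F_n\rangle_{k'}+|\langle g_{3r}\rangle_k-\langle g_{3r}\rangle_{k'}|.$$

The last term is zero if $k=k'$. Otherwise it is at most $2Bk'2^{-3r}\le\epsilon/20$. By stationarity, each of the first two terms exceeds $\epsilon/10$ with probability at most $(20/\epsilon)E(F_n-\epsilon/20)^+$.

By (9), the left-hand side thus exceeds $\epsilon/4$ for at most $CM/\epsilon^2$ indices in expectation. Both $r$ and $k'$ are nondecreasing in $j$, and $2^r/k'\le1/\nu$. So Lemma 2 gives $EN_{\epsilon/2}(\langle g_r\rangle_{k'})\le C/\epsilon^2$, and the result follows. □

*Proof of the upper bound in Theorem 3.* Let $\eta=\frac14(\epsilon-\frac1{p+1})>0$, and let $J$ be a large integer depending only on $\eta$. Given a large integer $x$, put $\nu_i=x^{9^i}$ for $0\le i\le J$, and set $\bar n=2^{\nu_J}$ and $x'=\bar n^2$.

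For $i<J$, let $\Omega_i$ be the sum of the oscillations of $K_m/m$ and $\Lambda_m^{\bar n}/m$ over $\sqrt{\nu_i}\le m\le\nu_i^4$. These ranges are disjoint, so Lemma 3 gives $\sum_iP(\Omega_i>2\eta)\le C/\eta^2$. Since $\Omega_i\le2B$, for $J$ large enough some $i<J$ has $E\Omega_i\le3\eta$.

Take $n=2^{\nu_i}$. Every $n'\in[n,n^{\log n}]$ is at most $\bar n$. By Lemma 4 (iii), on $G_n$ the oscillation of $f_{n'}$ over this range is at most

$$(K_{\nu_i}-\Lambda^{\bar n}_{\nu_i})/\nu_i+\Omega_i+2\nu_i^{-1/2}.$$

Off $G_n$ it is at most $\nu_i^2$. By (7) and (3), for large $x$ its expectation is at most

$$\bar h_x-\bar h_{x'}+4\eta.$$

Start from $x=\lceil\log n_0\rceil$ and apply the step $x\mapsto x'$ a total of $p+1$ times. Since $0\le\bar h_x\le1$, in one of these steps $\bar h_x-\bar h_{x'}\le1/(p+1)$. The window found in that step is $\epsilon$-stable.

To bound its size, put $y=x^{9^J+1}$. The window found at $x$ is at most $2^y$, and for large $x$ the next value of $y$ is also at most $2^y$. So the stable window is at most $\mathrm{tow}_{p+1}(\lceil\log n_0\rceil^{9^J+1})$. □

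## 4 Results for Constructed Data

### 4.1 Markov Chains with Prescribed Estimates

The construction interleaves several tracks of fair bits. On each range of time scales, some tracks draw fresh bits while the others repeat themselves, and the estimator measures the fraction that draw fresh bits. A track that has been repeating can later be counted in full again, as long as the matches remain shorter than its first repetition period.

*Proof of Theorem 1 (i).* Let $\gamma=\epsilon/20$, and let $Q\ge1/\gamma$ be a power of two. We take $D$ large in terms of $\gamma$ and $Q$. Put

$$q_j=\max\{1,\lceil Qa_j\rceil\},\qquad b_j=q_j/Q,\qquad e_j=2\lceil\log n_j\rceil,$$

so that $|b_j-a_j|\le\gamma$.

*Step 1: the process.* The *track* of an integer $x$ is $x\bmod Q\in\{0,\ldots,Q-1\}$, and its $i$th digit is $\lfloor x/2^i\rfloor\bmod2$. Its *label* $\phi(x)$ is obtained as follows: for every $j$ such that the track of $x$ is at least $q_j$, set the digits in positions $[e_{j-1},e_j)$ to zero. The label determines the track. We always have $\phi(x)\le x$, with equality on track 0.

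Let $\{\xi_x\}$ be independent fair bits, let $\tau$ be independent of them and uniform on $\{0,\ldots,2^{e_J}-1\}$, and set

$$X_t=\xi_{\phi(t+\tau)}.$$

Since $\phi(x+2^{e_J})=\phi(x)+2^{e_J}$, this process is stationary.

Fix $j$ and $n\in I_j$, and write $e=e_{j-1}\le4\nu/D$. Call an integer *live* if its track is less than $q_j$. An interval of length $m$ contains between $b_jm-Q$ and $b_jm+Q$ live integers. We need two facts.

(a) *There is an integer $\Pi\ge\nu^2$ such that live integers with equal labels are congruent modulo $\Pi$.* If some $i<j$ has $q_i<q_j$, take the first such $i$. Live labels keep all digits below $e_{i-1}$. Since $a_i<a_j$, condition (1) gives $\nu\le n_{i-1}$, so we can take $\Pi=2^{e_{i-1}}$. If there is no such $i$, take $\Pi=2^{e_j}$.

(b) *Live integers with equal labels that are at distance at most $2n$ are at distance less than $2^e$.* Indeed, they agree in the digits $[e,e_j)$, and $2n+2^e<2^{e_j}$.

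*Step 2: matches are not too long.* Let $m\le\nu^2/2$. Condition on $\tau$ and fix an offset $s\le n$. For each live $x\in(\tau,\tau+m]$, draw an edge from $\phi(x)$ to $\phi(x-s)$. A match of length $m$ at offset $s$ requires $\xi$ to agree across every edge.

By (a), the starting vertices are distinct, so every cycle in this graph is a directed cycle. Each edge of a cycle has $\phi(x-s)=\phi(x')$ for some live $x'\in(\tau,\tau+m]$, and hence $x-x'\equiv s$ modulo $\Pi$. Since $|x-x'|<\Pi/2$, the integer $x-x'$ is the same for all edges of the cycle. These differences sum to zero, so the cycle is a loop. By (b), a loop requires $s<2^e$.

For $s\ge2^e$ the graph is therefore a forest, and the match has probability at most $2^{Q-b_jm}$. For arbitrary $s$ and $m$, keep only the edges starting on track 0. They lead to strictly smaller integers, so they form a forest, and the match has probability at most $2^{1-m/Q}$. Consequently,

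$$P(L^n>m)\le n2^{Q-b_jm}+2^{e+1-m/Q}\quad\text{for }m\le\nu^2/2,\tag{10}$$

$$P(L^n>m)\le n2^{1-m/Q}\quad\text{for all }m.\tag{11}$$

*Step 3: matches are not too short.* Again let $m\le\nu^2/2$. With probability at least $1-2/n$, all integers in $(\tau-n,\tau+m]$ have the same digits from position $e_j$ on. Fix such a $\tau$, and consider the offsets $s\le n$ that are multiples of $2^e(m+1)$.

These offsets preserve tracks and change only digits in $[e,e_j)$. So the positions that are not live match automatically. By (a) and (b), the live positions in the target block and in all the shifted blocks have distinct labels. Given the target block, the matches at these offsets are thus independent, each with probability at least $2^{-b_jm-Q}$. Hence

$$P(L^n\le m)\le\frac2n+\exp\Big(-\Big\lfloor\frac{n}{2^e(m+1)}\Big\rfloor2^{-b_jm-Q}\Big).\tag{12}$$

*Step 4: all windows and all $k$.* Use (10) with $m=\lceil(1+\gamma)\nu/b_j\rceil$ and (12) with $m=\lfloor(1-\gamma)\nu/b_j\rfloor$. For large $D$, both probabilities are at most $n^{-\sigma}$, where $\sigma>0$ depends only on $\gamma$ and $Q$. Define

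$$\Gamma=\max_{j,\ n\in I_j}\ (Q+\log n+L^n)\,\mathbf 1\Big\{\Big|\frac{b_jL^n}{\log n}-1\Big|>2\gamma\Big\}.$$

Since $L^n$ is nondecreasing in $n$, all windows in $I_j\cap[2^i,2^{i+1}]$ are controlled by the smallest and the largest of them. Using (11) for the values $L^n>3Q\nu$, this group contributes $O(i2^{-\sigma i})$ to $E\Gamma$, with a constant depending only on $Q$. Only indices $i\ge D-1$ occur, each for at most one $j$. So for large $D$,

$$E\Gamma<\gamma^2.\tag{13}$$

The function $\Gamma$ depends on finitely many symbols. Therefore (13) still holds if we flip each bit independently with a small enough positive probability, and then pass to the Markov approximation of a high enough order. This is the required chain. From here on we use only (13).

By the maximal ergodic theorem, $\sup_k\langle\Gamma\rangle_k\le\gamma$ with probability at least $1-\gamma$. For $n\in I_j$ we have, pointwise,

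$$|f_n-b_j|\le4\gamma+\Gamma,\qquad |L^n/\nu-1/b_j|\le2\gamma/b_j+\Gamma.$$

Averaging gives (2) on that event. Taking expectations gives the claim about $E\tilde H_{n,k}$.

*Step 5: phrase counts.* Work on the same event, and let $[\sqrt n,n]\subset I_j$. Call $t\le n$ *good* if $t-1\ge n^{1-\gamma}$ and $|b_jL_t^{t-1}/\log(t-1)-1|\le2\gamma$. If only the second condition fails, then $\Gamma\circ T^{t-1}\ge\nu/2$. So at most $3\gamma n/\nu$ positions are not good.

A complete phrase starting at a good position has length at least $(1-3\gamma)\nu/b_j$. This gives $z_n\nu/n\le b_j+10\gamma$. Conversely, the part of a phrase from a good position $t$ onward has length at most $L_t^{t-1}$. So each phrase contains at most $(1+2\gamma)\nu/b_j$ good positions, and $z_n\nu/n\ge b_j-10\gamma$. □

*Proof of the Corollary.* Take $\epsilon<\min\{\delta,\alpha/2,1-\beta\}$, $J=2u$ and $n_j=n_0^{(2D)^j}$. Choose $n_0\ge D$ so large that $\log n_J\le n_0$. Then (1) imposes no restriction, and we may take $(a_j)=(0,1,0,1,\ldots)$. This settles the first three sequences.

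For the last, put $m=L^{n_j}$ and use (2) with $k=1$. If $a_j=0$, then $R_{m-1}\le n_j$, so $(\log R_{m-1})/(m-1)\le2\epsilon$. If $a_j=1$, then $m\le n_j$ and $R_m>n_j$, so $(\log R_m)/m>1-\epsilon$. The lengths selected in this way increase with $j$. □

### 4.2 Proofs of the Lower Bounds

*Proof of Theorem 4 (iv).* Let $d=\lfloor1/(3\epsilon)\rfloor\ge2$. For $0\le i\le d$, let $v_i$ be the limit, as $\eta\downarrow0$, of the supremum of $EN_\epsilon(Y_j)$ over binary ergodic processes with $|H-3\epsilon i|<\eta$. We may assume that all $v_i$ are finite.

Fix $0<i<d$ and a small $\eta$. Choose ergodic laws $P_\pm$ with entropies within $\eta$ of $3\epsilon(i\pm1)$ and with $EN_\epsilon\ge v_{i\pm1}-\eta$. Choose $t$ so large that, under $P_\pm$, the first $t$ estimates have at least $v_{i\pm1}-2\eta$ fluctuations in expectation, and $|Y_t-3\epsilon(i\pm1)|<\epsilon$ with probability at least $1-\eta$.

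Concatenate independent blocks of length $\ell$ drawn alternately from $P_+$ and $P_-$, and apply a uniform random shift modulo $2\ell$. The result is stationary and ergodic. As $\ell\to\infty$, its finite-dimensional laws tend to those of $\frac12(P_++P_-)$, and its entropy tends to the average of the two entropies. Since the estimates converge to the entropy of the new process, with probability at least $1-2\eta$ there is a further fluctuation starting at time $t$. Letting $\eta\to0$,

$$v_i\ge1+\tfrac12(v_{i-1}+v_{i+1}).$$

So $v_i-i(d-i)$ is concave and nonnegative at both ends. Hence $\max_iv_i\ge\lfloor d^2/4\rfloor$. □

*Proof of Theorem 2 (ii).* The estimates $\tilde H_{n_j,k_j}$ are consistent, so Theorem 4 (iv) gives the lower bound $c/\epsilon^2$.

Next let $D$ be the constant of Theorem 1 for accuracy $1/4$, and suppose that $[n,2^n]$ contains $M'$ of the windows. Drop the first $D$ of them and keep every $D$th of the rest. The windows kept satisfy the hypotheses of Theorem 1, and (1) imposes no restriction on them. Alternating the values 0 and 1 gives $EN_\epsilon\ge\frac34(M'/D-3)$. Taking the supremum over $n$ and combining the two bounds proves the claim. □

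*Proof of the lower bound in Theorem 3.* Apply Theorem 1 with an accuracy smaller than $\frac12(1/p-\epsilon)$, and with $n_j=n_0^{D^j}$. Put $x_0=n_0$. For $1\le l\le p$, let $x_l$ be the largest $n_j$ not exceeding $2^{x_{l-1}}$, and let *level* $l$ consist of the indices $j$ with $x_{l-1}<n_j\le x_l$. On level $l$, let $a_j$ alternate between $1-(l-1)/p$ and $1-l/p$.

If $i<j$ belong to different levels, then $a_j\le a_i$. If both belong to level $l$, then $\log n_j\le x_{l-1}\le n_{i-1}$. So (1) holds.

For large $n_0$, each level has at least two indices. If $n_0\le n\le x_p^{1/D^3}$, the range $[n,n^{\log n}]$ contains three consecutive windows $n_j\le x_p$ with $j\ge1$. Two consecutive ones belong to the same level, and their values of $E\tilde H_{n_j,k}$ differ by more than $\epsilon$. So $n$ is not $\epsilon$-stable.

Finally, $x_l\ge2^{x_{l-1}/D}$. For large $n_0$, induction gives $x_l\ge D^4\,\mathrm{tow}_l(\sqrt{n_0})$. Therefore $x_p^{1/D^3}\ge2^{x_{p-1}/D^4}\ge\mathrm{tow}_p(\sqrt{n_0})$. □

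## 5 Concluding Remarks

Under stationarity alone, a longer window need not give a smaller bias. The match-length estimates can stay near zero over a long range of windows, climb to one bit per symbol, and repeat this any number of times. A plateau in the plot of the estimate against the window length therefore does not show that the estimate has converged. A *low* plateau, on which the individual match lengths are concentrated, is still informative: the proof of Theorem 1 (ii) turns it into an upper bound on the entropy rate. The estimator $\check H_{n,k}$ retains such information as the window grows, and it fluctuates no more than any universal estimator must, up to a constant factor.

These are worst-case results. We do not claim that recorded spike trains resemble the processes of Section 4, or that $\check H_{n,k}$, whose phrase overheads we have not optimized, is more accurate at experimental sample sizes. Two quantitative gaps remain. One is the polynomial gap between the thresholds in the two parts of Theorem 1. The other is the joint dependence on $M$ and $\epsilon$ in Theorem 2, which lies between $M+1/\epsilon^2$ and $M/\epsilon^2$.
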